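# A short proof that the autocorrelation wavelet inner product matrix has a bounded inverse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of the evolutionary wavelet spectrum rests on a theorem of von Sachs, Nason and Kroisandt: the inner product matrix $A$ of the discrete autocorrelation wavelets has a bounded inverse. We give an elementary proof that $\lambda_{\min}(A)\ge 1/(16L^2)$ for every real orthonormal wavelet filter of finite length $L$. It uses only the two-scale recursion and the triangle inequality, and computes no entry of $A$. When the filter generates a compactly supported orthonormal wavelet, as the original model assumes, a short additional argument shows that the diagonally rescaled matrix is also boundedly invertible.

## 1 Introduction

This article concerns the step that turns a wavelet periodogram into an estimate of a wavelet spectrum. That step inverts a matrix whose dimension grows with the sample size, so the inverse must be bounded uniformly. Our objective is a proof of this bound which is short and is the same for all compactly supported wavelets.

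Section 1 recalls the problem and earlier work. Section 2 explains the idea with Haar wavelets, and Section 3 gives the definitions and results. The proofs are collected in an Appendix.

### 1.1 Wavelet spectra and the inversion problem

In the locally stationary wavelet model of von Sachs, Nason and Kroisandt [11], the local autocovariance at rescaled time $z$ is

$$c(z,\tau)=\sum_{j\ge1}S_j(z)\,\Psi_j(\tau),\qquad \tau\in\mathbb Z .$$

Here $S_j(z)$ is the evolutionary wavelet spectrum and the $\Psi_j$ are the autocorrelation wavelets. (Our scale $j$ is their scale $-j$.) The expected wavelet periodogram tends to $AS(z)$, where $A_{j\ell}=\langle\Psi_j,\Psi_\ell\rangle$, so the periodogram has to be corrected by $A^{-1}$.

Theorem 4.13 of [11] justifies the correction. It asserts that $\lambda_{\min}(A)\ge\delta$ for some $\delta>0$, and hence that $A^{-1}$ is bounded. We prove it as Theorem 3.3. A note following that theorem asserts bounded invertibility of the rescaled matrix $B_{j\ell}=2^{-(j+\ell)/2}A_{j\ell}$ as well. We prove this as Theorem 3.5.

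### 1.2 Related work

The proof in [11] is carried out for Haar wavelets only. It evaluates every entry of $A$, splits $B$ into a Toeplitz matrix and a remainder, and applies Weyl's inequality and the spectral theory of Toeplitz operators. The journal version [8] covers Haar and Shannon wavelets. Van Bellegem and von Sachs [10] record the case of the other Daubechies wavelets as a conjecture.

Cardinali and Nason [1] later studied boundedness of the inverse for wavelet packets, and McGonigle, Killick and Nunes [7, Section 2.2] credit them with the result for all Daubechies compactly supported wavelets. We therefore claim no priority for the existence of $\delta$ in that family. We have not been able to consult the proof in [1], so our direct comparison is with [11].

Our tools have earlier sources. The two-scale recursion for wavelet autocorrelations is an interpolation scheme of the type of Deslauriers and Dubuc [3]; see Saito and Beylkin [9]. Its use for computing $A$ was suggested in [11], and Eckley and Nason [5] developed a recursive algorithm from two-scale relations. The contrast in Lemma 3.2 is a detail coefficient of an interpolating wavelet transform (Donoho [4]) with the term at lag zero left out. The proof of Theorem 3.5 uses the familiar sampling device of comparing point values with nearby values through an oscillation bound; see, for example, Gröchenig [6].

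## 2 The main ingredients of the proof

If $c=\sum_j x_j\Psi_j$, then $x'Ax=\sum_\tau c(\tau)^2$. A lower bound for $A$ therefore says that $x$ can be recovered stably from $c$. We perform this recovery explicitly.

### 2.1 A motivating example: Haar wavelets

For Haar wavelets $\Psi_j(\tau)=\Psi(2^{-j}|\tau|)$, where $\Psi(u)$ equals $1-3u$ on $[0,\frac12]$, equals $u-1$ on $[\frac12,1]$, and vanishes for $u\ge1$. Thus $2\Psi(u)-\Psi(2u)$ is $1$ on $[0,\frac14]$, is $-1$ at $\frac12$, and is $0$ for $u\ge1$. Consequently

$$y_k:=2c(2^{k-1})-c(2^k)=-x_k+\sum_{j>k}x_j .$$

Differencing gives $y_{k-1}-y_k=2x_k-x_{k-1}$. The coefficient $2$ dominates the coefficient $1$, so $y$ controls $x$. In turn, $c$ controls $y$.

### 2.2 Other wavelets

Up to a factor, $2c(1)-c(2)$ is the error in interpolating $c(1)$ linearly from the even lags, with the contribution of $c(0)$ omitted. Every wavelet filter supplies its own interpolation rule. The corresponding contrast produces exactly the same three values $0,-1,1$, so no formula for the wavelet is needed.

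## 3 Theoretical foundations: The inner product matrix

All sequences are real, and $\|\cdot\|$ denotes the $\ell^2$ norm or the associated operator norm.

### 3.1 Discrete wavelets and their autocorrelations

Let $h$ be a filter supported in $\{0,\dots,L-1\}$, and put $a_\tau=\sum_k h_kh_{k+\tau}$. We assume throughout the usual conditions for an orthonormal wavelet filter [2]:

$$\sum_k h_k=\sqrt2,\qquad a_{2n}=\delta_{n0}\quad(n\in\mathbb Z). \tag{1}$$

With $g_k=(-1)^kh_{1-k}$, the discrete wavelets and the autocorrelation wavelets are defined for $j\ge1$ by

$$\psi_1=g,\qquad \psi_{j+1}(t)=\sum_k h_{t-2k}\,\psi_j(k),\qquad \Psi_j(\tau)=\sum_t\psi_j(t)\,\psi_j(t+\tau).$$

Substituting the first two formulae into the third, and using $\sum_t h_{t-2k}h_{t+\tau-2l}=a_{\tau-2(l-k)}$, gives

$$\Psi_1(\tau)=(-1)^\tau a_\tau,\qquad \Psi_{j+1}(\tau)=\sum_n a_{\tau-2n}\,\Psi_j(n). \tag{2}$$

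At even lags, (1) reduces these identities to

$$\Psi_1(2n)=\delta_{n0},\qquad \Psi_{j+1}(2n)=\Psi_j(n). \tag{3}$$

In particular, $\Psi_j(0)=1$ for all $j$.

### 3.2 Inversion of the inner product matrix

**Definition 3.1** Let $A_{j\ell}=\sum_\tau\Psi_j(\tau)\Psi_\ell(\tau)$ for $j,\ell\ge1$, and let $A_J=(A_{j\ell})_{j,\ell\le J}$. Write $\lambda_{\min}(A)$ for the infimum of $x'Ax/\|x\|^2$ over finitely supported $x\ne0$.

The following lemma supplies the contrast described in Section 2.2.

**Lemma 3.2** *There is a finitely supported sequence $(b_n)_{n\in\mathbb Z}$, with $b_0=0$ and $\sum_n|b_n|\le 2L-1$, such that for all $j,k\ge1$*

$$\sum_n b_n\,\Psi_j(2^{k-1}n)=\begin{cases}0,&j<k,\\-1,&j=k,\\1,&j>k.\end{cases}$$

**Theorem 3.3** *For every filter of length at most $L$ satisfying (1),*

$$\lambda_{\min}(A)\ge\frac1{16L^2}.$$

*Hence $A$ is positive definite with a bounded inverse: $\|x\|\le16L^2\|Ax\|$ for all finitely supported $x$, and $\|A_J^{-1}\|\le16L^2$ for all $J$.*

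**Remark 3.4** The constant is not sharp. For Haar wavelets it is $1/64$, whereas the explicit calculation in [11] gives about $0.14$.

### 3.3 The rescaled matrix

We now also use the standing assumption of [11] that the filter belongs to a compactly supported orthonormal wavelet:

**(W)** There is a real $\phi\in L^2(\mathbb R)$, supported in $[0,L-1]$ and with orthonormal integer translates, such that $\phi(t)=\sqrt2\sum_kh_k\phi(2t-k)$.

The mother wavelet is then $\psi(t)=\sqrt2\sum_kg_k\phi(2t-k)$. All Daubechies wavelets, including Haar, satisfy (W); see [2].

Put $D=\operatorname{diag}(2^{-j/2})_{j\ge1}$ and $B=DAD$.

**Theorem 3.5** *Under (1) and (W), $B$ is a bounded positive operator on $\ell^2$ with a bounded inverse.*

It follows that $A$ itself is unbounded. The next corollary specifies its domain as an operator, a point left implicit in [11].

**Corollary 3.6** *Under (1) and (W), $A$ maps $\{x\in D\ell^2: Ax\in\ell^2\}$ bijectively onto $\ell^2$. Its inverse is the compact positive operator $DB^{-1}D$, and*

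$$\|A^{-1}\|\le16L^2,\qquad |(A^{-1})_{j\ell}|\le\|B^{-1}\|\,2^{-(j+\ell)/2}.$$

*In particular, $A$ has a smallest eigenvalue, and this eigenvalue is at least $1/(16L^2)$.*

## 4 Appendix: Proofs

### Proof of Lemma 3.2

By (1), $\sum_\tau a_\tau=(\sum_kh_k)^2=2$, and the even lags contribute $1$. So the $a_\tau$ with $\tau$ odd sum to $1$. At most $L$ of them are non-zero, since $a_\tau=0$ for $|\tau|\ge L$. Choose an odd $m$ maximizing $|a_m|$; then $|a_m|\ge1/L$.

Define $b$ by requiring that, for every sequence $c$,

$$\sum_n b_n\,c(n)=\frac1{a_m}\Big\{c(m)-\sum_{n\ne0}a_{m-2n}\,c(2n)\Big\}. \tag{4}$$

Then $b_0=0$ and $|b_m|\le L$. There are at most $L-1$ other non-zero coefficients, each of modulus at most $1$.

If $j<k$, then (3) gives $\Psi_j(2^{k-1}n)=\Psi_1(2^{k-j}n)=0$ for all $n\ne0$. This proves the first case.

If $j\ge k$, then (3) gives $\Psi_j(2^{k-1}n)=\Psi_{j-k+1}(n)$, so it remains to evaluate (4) at $c=\Psi_1,\Psi_2,\dots$. For $c=\Psi_1$, the braces equal $\Psi_1(m)=-a_m$. For $c=\Psi_{i+1}$ with $i\ge1$, by (3) and then (2), they equal

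$$\Psi_{i+1}(m)-\sum_{n\ne0}a_{m-2n}\Psi_i(n)=a_m\Psi_i(0)=a_m. \qquad\square$$

### Proof of Theorem 3.3

Let $x$ be finitely supported and put $c=\sum_jx_j\Psi_j$, so that $x'Ax=\|c\|^2$. Define

$$y_0=c(0),\qquad y_k=\sum_nb_n\,c(2^{k-1}n)\quad(k\ge1). \tag{5}$$

For each $n\ne0$ the lags $n,2n,4n,\dots$ are distinct. The triangle inequality therefore gives

$$\|y\|\le|c(0)|+\sum_n|b_n|\,\|c\|\le2L\|c\|.$$

Set $x_0=0$. By Lemma 3.2 and $\Psi_j(0)=1$,

$$y_k=-x_k+\sum_{j>k}x_j\qquad(k\ge0). \tag{6}$$

Hence $2x_k=x_{k-1}+y_{k-1}-y_k$ for $k\ge1$. Taking norms yields $2\|x\|\le\|x\|+2\|y\|$, and so

$$\|x\|\le2\|y\|\le4L\|c\|.$$

This is the required inequality $\|x\|^2\le16L^2\,x'Ax$. The bounds on the inverses follow from $x'Ax\le\|x\|\,\|Ax\|$ and the same inequality for $A_J$. $\square$

### Proof of Theorem 3.5

Under (W), induction on $j$ gives $2^{-j/2}\psi(2^{-j}t)=\sum_k\psi_j(k)\phi(t-k)$. Since the translates of $\phi$ are orthonormal,

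$$\Psi_j(\tau)=\Psi(2^{-j}\tau),\qquad\text{where}\quad\Psi(u)=\int\psi(t)\psi(t+u)\,dt .$$

The function $\Psi$ is even, is bounded by $1$ in modulus, and vanishes for $|u|\ge L$. It is uniformly continuous because translation is continuous in $L^2$.

*Upper bound.* These properties give $|A_{j\ell}|\le2L\,2^{\min(j,\ell)}$, that is, $|B_{j\ell}|\le2L\,2^{-|j-\ell|/2}$. Summing over the diagonals shows that $B$ is bounded.

*Lower bound.* Keep $x$, $c$ and $y$ as in the previous proof, and put $Q^2=\sum_j2^jx_j^2$. With $z=D^{-1}x$ we have $\|z\|=Q$ and $z'Bz=\|c\|^2$. It therefore suffices to bound $Q$ by a constant multiple of $\|c\|$.

On the non-negative integers, let $H_j$ be the Haar vector equal to $1$ on $[0,2^{j-1})$, to $-1$ on $[2^{j-1},2^j)$, and to $0$ elsewhere. These vectors are orthogonal, with $\|H_j\|^2=2^j$. By (6), $\sum_jx_jH_j$ equals $y_0$ at $0$ and $y_k$ on $[2^{k-1},2^k)$. Thus

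$$Q^2=y_0^2+\sum_{k\ge1}2^{k-1}y_k^2 .$$

By (5) and the triangle inequality,

$$Q\le|c(0)|+\sum_{n\ne0}|b_n|\,N_n,\qquad\text{where}\quad N_n^2=\sum_{k\ge0}2^kc(2^kn)^2. \tag{7}$$

As $c$ is even, we need only bound $N_n$ for $n\ge1$. Let $0<\varepsilon\le1$ and put

$$\eta=\sup_{|u-v|\le\varepsilon L}|\Psi(u)-\Psi(v)| .$$

The intervals $[2^kn,\,2^k(n+\varepsilon))$, $k\ge0$, are disjoint, and the $k$th contains at least $\varepsilon2^k$ integers. Let $\tau_k$ be an integer in the $k$th interval at which $|c|$ is smallest. Then

$$\sum_{k\ge0}2^kc(\tau_k)^2\le\varepsilon^{-1}\|c\|^2. \tag{8}$$

The numbers $2^{k-j}n$ and $2^{-j}\tau_k$ are both at least $2^{k-j}$, and they differ by at most $\varepsilon2^{k-j}$. So $\Psi$ vanishes at both if $2^{k-j}\ge L$, and otherwise its values there differ by at most $\eta$. Writing $i=k-j$, and setting $z_j=0$ for $j\le0$, we obtain

$$2^{k/2}\,|c(2^kn)-c(\tau_k)|\le\eta\sum_{i\in\mathbb Z:\ 2^i<L}2^{i/2}\,|z_{k-i}| .$$

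The weights $2^{i/2}$ sum to less than $4\sqrt L$, so the right side has $\ell^2$ norm in $k$ at most $4\sqrt L\,\eta Q$. Together with (8), this gives

$$N_n\le\varepsilon^{-1/2}\|c\|+4\sqrt L\,\eta Q .$$

Substituting in (7),

$$Q\le2L\varepsilon^{-1/2}\|c\|+8L^{3/2}\eta\,Q .$$

By uniform continuity we can choose $\varepsilon$, independently of $x$, so that $8L^{3/2}\eta\le\frac12$. Then $Q\le4L\varepsilon^{-1/2}\|c\|$, that is,

$$z'Bz\ge\frac{\varepsilon}{16L^2}\,\|z\|^2$$

for all finitely supported $z$. Since $B$ is bounded and symmetric, this extends to all of $\ell^2$, and $B$ has a bounded inverse. $\square$

### Proof of Corollary 3.6

If $x=Dz$ with $z\in\ell^2$, then the series $(Ax)_j$ converges absolutely and equals $2^{j/2}(Bz)_j$. For $v\in\ell^2$, the equation $Ax=v$ is therefore equivalent to $Bz=Dv$. Its unique solution in $D\ell^2$ is $x=DB^{-1}Dv$. This proves bijectivity and the bound on the entries.

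Theorem 3.3 says that $\|Dz\|^2\le16L^2\,z'Bz$ for finitely supported $z$, and by continuity this holds on $\ell^2$. For the solution above, it gives

$$\|x\|^2\le16L^2\,z'Bz=16L^2\,x'v\le16L^2\|x\|\,\|v\|.$$

Hence $\|A^{-1}\|\le16L^2$. Finally, $A^{-1}$ is positive and compact, because $B^{-1}$ is positive and $D$ is compact. Its norm is thus its largest eigenvalue, and $1/\|A^{-1}\|$ is the smallest eigenvalue of $A$. $\square$
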